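\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\cM{{\cal M}}
\def\cR{{\cal R}}
\def\e{\varepsilon}
\def\l{\lambda}

\begin{document}

\title{A sharp bound on epidemic growth for log-concave infectivity profiles, and long-horizon optimal control by social distancing and vaccination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the choice between steady, cyclic and prolonged restrictions during a pandemic, we study a low attack rate epidemic structured by time since infection. For every log-concave infectivity profile we prove that, starting from the stable age distribution, the total reproductive value grows at least by the exponential of the integrated instantaneous Euler--Lotka rate. This holds for any contact schedule bounded above and away from zero. The bound is sharp, and log-concavity cannot be weakened to unimodality. We use it to determine the optimal cost of distancing and vaccination up to a constant independent of the horizon. Here we assume smooth costs, that distancing alone can suppress the infection, and a non-critical vaccination capacity below the waning rate. Without vaccination, for non-exponential profiles and under a nondegeneracy condition, we also find the shape of all optimal controls. Outside a set of times of bounded measure, they stay close either to the epidemic threshold or to a single strict phase followed by a single relaxed phase.
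\end{abstract}

\section{Introduction}

While waiting for a COVID-19 vaccine, countries that kept incidence low had to decide how to distribute restrictions over time. They could hold the reproduction number near one, impose a long lockdown and then reopen, or alternate short periods of work and closure. The last option attracted much interest \cite{karin,hindes}, since people infected on working days might spend their infectious period in lockdown. Whether such timing pays depends on how infectiousness varies with the time since infection.

A framework for this question was set up by d'Onofrio, Iannelli, Manfredi and Marinoschi \cite{DIMM}. They considered a general infectivity profile under a low attack rate (LAR) hypothesis, with distancing available from the start and vaccination from a later date. They proved that optimal controls exist and derived first-order necessary conditions. These conditions leave the optimal cost and the global shape of the optimal policy undetermined, because the problem is in general non-convex and its state is infinite-dimensional.

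The main obstacle is to estimate growth under a variable contact rate. For a constant rate $b$, growth is given by the root $\l(b)$ of the Euler--Lotka equation \cite{WL}. For a periodic rate there are resonances with the generation time \cite{BA}, and comparisons with averaged models are delicate \cite{CGL}. A general lower bound, due to Clairambault, Gaubert and Perthame \cite{CGP}, is obtained by replacing $b$ with its geometric mean. In compartmental models, the growth rate under very slow switching tends to the time average of the instantaneous rates. The first correction can have either sign \cite{MSS}, and for symmetric dispersal models slow switching maximizes growth \cite{katriel}.

The closest earlier work is that of Sheffield \cite{sheffield} on the linearized SEIR model, which has two infected compartments. When utility is linear in contacts, he showed that steady policies are the worst and that the best ones alternate between high and low activity. The idea of viewing utility as a function of the growth rate also appears there. For a different objective, the final size of an SIR epidemic under a budget, a single lockdown is optimal \cite{BL}.

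In this work we treat all \emph{log-concave} infectivity profiles. Our main result is the inequality
\[
V(t)\ \ge\ V(0)\exp\int_0^t\l(b(u))\,du
\]
for the total reproductive value $V$ of an epidemic that starts from its stable age distribution. It holds for every measurable schedule $b$ bounded above and away from zero. Thus, for these profiles, no resonance can push long-run growth below what slow switching between the same contact levels achieves. To our knowledge the inequality is new in this generality. It reduces the optimal cost in \cite{DIMM}, up to a bounded error and under the assumptions of Section \ref{ocp}, to a concave maximization in two real variables. Its remainder term then allows us to count the phases of optimal distancing.

Sections \ref{model} and \ref{ocp} describe the model and the control problem. Section \ref{growth} proves the inequality. Section \ref{value} determines the optimal cost, and Section \ref{shape} the shape of optimal distancing without vaccination. A worked example, some remarks and the conclusions follow.

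\section{The epidemiological model}\label{model}

Let $Y(x,t)$ be the density of infected individuals with time since infection $x$, and $s(t)$ the susceptible fraction. The LAR model of \cite{DIMM} is
\[
s'=-v+\delta(1-s),\qquad (\partial_t+\partial_x)Y=-\gamma(x)Y,\qquad Y(0,t)=c(t)s(t)Z(t),
\]
where $Z(t)=\int\beta_0(x)Y(x,t)dx$. Here $c$ is the contact rate, $v$ the vaccination rate, $\delta>0$ the waning rate, $\gamma$ the removal rate and $\beta_0$ the infectiousness. Put
\[
\Gamma(x)=e^{-\int_0^x\gamma},\qquad K=\beta_0\Gamma,\qquad b=cs,\qquad U=bZ ,
\]
so that $U$ is the incidence. Integration along characteristics gives
\begin{equation}\label{ren}
Z(t)=\int_0^\infty K(x)\,b(t-x)Z(t-x)\,dx .
\end{equation}
Except in Section \ref{counter}, we assume that
\begin{equation}\tag{K}\label{K}
\begin{array}{c}
K\in L^1(\mathbb R)\text{ vanishes outside an interval }(a_-,a_+),\quad 0\le a_-<a_+\le\infty,\\
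\text{and on this interval $K$ is positive and $\log K$ is concave.}
\end{array}
\end{equation}
This covers gamma and Weibull profiles of shape at least one, and SEIR models with Erlang periods and constant infectiousness. It is preserved by adding a fixed latent period and by truncation. We call $K$ \emph{exponential} if $K(x)=\bar\beta e^{-\gamma x}$ on $(0,\infty)$ for constants $\bar\beta,\gamma$, which is the unstructured case.

Under \eqref{K} the profile is bounded and unimodal. Its Laplace transform $\hat K(r)=\int K(x)e^{-rx}dx$ is finite on an open half-line, on which it decreases from $+\infty$ to $0$. Hence
\[
b\,\hat K(\l(b))=1
\]
defines a smooth function $\l$ on $(0,\infty)$ with $\l'>0$.

\subsection{Multi-period epidemics}

As in \cite{DIMM}, the epidemic grows freely with contact rate $c_0$ until $t=0$, and has the stable age distribution at that time. Equivalently, $s(0)=1$ and
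\begin{equation}\label{past}
b(t)=c_0,\qquad Z(t)=Z_0e^{\alpha t}\qquad (t<0),
\end{equation}
where $\alpha=\l(c_0)$ and $Z_0>0$. If $b$ is bounded above and away from zero, \eqref{ren} is then a linear Volterra equation with a unique continuous solution, which is positive. Only distancing is available in Period 1, $[0,T_1)$. Vaccination is also available in Period 2, $[T_1,T]$, which has length $T_2=T-T_1$.

\section{The optimal control problem}\label{ocp}

We minimize the cost of \cite{DIMM},
\[
\Phi(c,v)=\int_0^T\big[A_0U+A_1Q(c)+B(v)\big]dt,\qquad B(v)=A_{21}v+\tfrac12A_{22}v^2,
\]
whose weights are positive. The controls are measurable, with $0<c_-\le c\le c_0$, $0\le v\le v_+$, and $v=0$ in Period 1. Put $s_-=1-v_+/\delta$. For the control problem we assume
\begin{gather}
Q\in C^2([c_-,c_0]),\qquad Q(c_0)=0,\qquad Q>0\text{ on }[c_-,c_0),\label{H1}\\
\l(c_-)<0<\alpha,\label{H2}\\
0<v_+<\delta,\qquad \l(c_0s_-)\ne0 .\label{H3}
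\end{gather}
Convexity of $Q$ is not required. Condition \eqref{H2} says that the free epidemic grows and that distancing alone can suppress it. Condition \eqref{H3} gives $s\ge s_->0$ and excludes at most one critical value of the capacity. It plays no role if $T_2=0$. The endpoint $v_+=\delta$ used in \cite{DIMM} is discussed in Section \ref{endpoint}.

Let $\Phi^*=\inf\Phi$. We call a control \emph{nearly optimal} if $\Phi\le\Phi^*+1/(1+T)$. Such controls always exist, and they include all optimal ones. We extend $b$ by $c_0$ after $T$.

\section{A sharp lower bound for epidemic growth}\label{growth}

This section uses only \eqref{K}. Fix $0<b_-<b_+$ and put $r_\pm=\l(b_\pm)$. A \emph{trajectory} is a pair $(b,Z)$ satisfying \eqref{ren} on $\mathbb R$, where $b:\mathbb R\to[b_-,b_+]$ is Borel and $Z$ is continuous and positive. Positive constants $C,\kappa$ may change from line to line, and depend only on $K$ and $b_\pm$.

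\subsection{Preliminary estimates}

Since $K(x)e^{-r_-x}$ is log-concave and integrable, there is $x_*$ such that
\begin{equation}\label{tail}
K(x+h)e^{-r_-h}\le e^{-\kappa h}K(x)\qquad(x\ge x_*,\ h\ge0).
\end{equation}
Fisher's total reproductive value at discount rate $r$ is
\[
V_r(t)=\int_0^\infty K_r(x)U(t-x)\,dx,\qquad K_r(x)=\int_0^\infty K(x+h)e^{-rh}dh .
\]
We have $e^{-rt}V_r(t)=\iint_{u<t<u'}U(u)K(u'-u)e^{-ru'}du\,du'$, and therefore
\begin{equation}\label{Vprime}
V_r'=rV_r+\big(b\hat K(r)-1\big)Z\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{harnack}
For every trajectory, $C^{-1}Z\le V_r\le CZ$ for $r\in[r_-,r_+]$. Moreover, for $t\le t'$,
\begin{equation}\label{h1}
C^{-1}e^{r_-(t'-t)}\le Z(t')/Z(t)\le Ce^{r_+(t'-t)},
\end{equation}
and for every $\bar b:[t,t']\to[b_-,b_+]$ of bounded variation,
\begin{equation}\label{h2}
\Big|\log\frac{Z(t')}{Z(t)}-\int_t^{t'}\l(\bar b)\Big|\le C\Big(1+\operatorname{Var}\bar b+\int_t^{t'}|b-\bar b|\Big).
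\end{equation}
\end{lemma}

\begin{proof}
Let $x_m$ be a mode of $K$. We have $Z\ge b_-^nK^{*n}*Z$. For $n\ge2$, the function $K^{*n}$ is continuous, and positive on $(na_-,na_+)$. These intervals cover $[L-1,\infty)$ for some $L\ge2$. Using finitely many of them we get
\[
\int_{L-1}^{L+x_m+1}Z(t-x)\,dx\le CZ(t).
\]
Unimodality gives $K(x)\le C\int_{-1}^1K(x+h)dh$, so $Z(t)\le C\int_{-1}^1Z(t+h)dh$. Hence $Z\le CZ(t)$ on $[t-L-x_m,t-L]$. Since $K$ is bounded, and nonincreasing after $x_m$, we also have
\[
Z(u+h)\le Z(u)+C\int_{u-x_m}^{u+h}Z\qquad(h\ge0).
\]
Gronwall's lemma with $u=t-L$ yields $Z(t')\le CZ(t)$ whenever $|t'-t|\le1$.

The function $K_r$ is continuous, positive at $0$ and nonincreasing in $r$. By \eqref{tail}, $K_{r_-}\le C(K+1_{[0,x_*]})$. The comparison of $V_r$ with $Z$ follows. By \eqref{Vprime}, $e^{-r_-t}V_{r_-}$ is nondecreasing and $e^{-r_+t}V_{r_+}$ is nonincreasing, which proves \eqref{h1}.

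By enlarging $[b_-,b_+]$, we see that the convex function $r\mapsto\log(V_r/Z)$ is uniformly bounded on a neighbourhood of $[r_-,r_+]$. It is therefore uniformly Lipschitz on $[r_-,r_+]$. Let $\bar b$ be a step function and consider $\log V_{\l(\bar b(u))}(u)$. Between jumps its derivative is $\l(\bar b)+O(|b-\bar b|)$, by \eqref{Vprime}. Its jumps add up to at most $C\operatorname{Var}\bar b$. This proves \eqref{h2} for step functions, and the general case follows by approximation.
\end{proof}

The next lemma says that a long, nearly steady phase erases the memory of the past. We shall also apply it to translates and multiples of trajectories.

\begin{lemma}\label{forget}
Let $(b_n,Z_n)$ be trajectories with $Z_n(0)=1$, and suppose that $b_n$ tends to a constant $\bar b$ in $L^1_{loc}(\mathbb R)$. Then $Z_n(t)\to e^{\l(\bar b)t}$ locally uniformly. If $(\tilde b_n,\tilde Z_n)$ is another such sequence with the same limit, and $\tilde b_n=b_n$ on $[0,H_n]$, then $\tilde Z_n/Z_n\to1$ uniformly on $[0,H_n]$.
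\end{lemma}

\begin{proof}
By \eqref{h1}, the $Z_n$ are locally bounded above and away from zero, and for $|h|\le1$
\[
|Z_n(t+h)-Z_n(t)|\le CZ_n(t)\int_{\mathbb R}|K(x+h)-K(x)|e^{-r_-x}dx .
\]
So they are locally equicontinuous. By dominated convergence, any limit $Z$ forms a trajectory with the constant $\bar b$. By \eqref{h2}, $f=Ze^{-\l(\bar b)t}$ is bounded. It solves $f=g*f$ for the probability density $g=\bar bKe^{-\l(\bar b)x}$. Bounded continuous solutions of such an equation are constant (Choquet--Deny; see \cite[XI.9]{feller}), so $f=1$.

Let $D_n=|\tilde Z_n-Z_n|$. By \eqref{tail} and \eqref{h1}, on $[0,H_n]$,
\[
D_n(t)\le\int_0^tK(t-u)b_n(u)D_n(u)\,du+Ce^{-\kappa t}Z_n(t).
\]
Given $\e>0$, put $\psi(t)=\e(2-e^{-\kappa t/2})$. For $t\ge a_-+1$,
\begin{align*}
\psi(t)Z_n(t)-\int_0^tK(t-u)(b_n\psi Z_n)(u)\,du
&\ge\int_0^tK(x)(b_nZ_n)(t-x)\,[\psi(t)-\psi(t-x)]\,dx\\
&\ge C^{-1}\e e^{-\kappa t/2}Z_n(t).
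\end{align*}
Choose $L\ge a_-+1$ so that the last term exceeds $Ce^{-\kappa t}Z_n(t)$ for $t\ge L$. For large $n$ we have $D_n\le\psi Z_n$ on $[0,L]$. Gronwall's lemma, applied to $(D_n-\psi Z_n)_+$, extends this to $[0,H_n]$. Hence $D_n\le2\e Z_n$ there.
\end{proof}

\subsection{A Lyapunov functional}

As in \cite{CGP}, we shall apply Jensen's inequality to the renewal equation. We first parametrize the time of the preceding infection by quantiles, a device familiar from the one-dimensional proof of the Pr\'ekopa--Leindler inequality \cite{gardner}. The key step is to use the quantiles of the \emph{length-biased} generation time, and to attach a separate clock to each quantile. With this choice all unwanted terms become time derivatives.

\begin{proposition}\label{lyap}
There are $w>0$ and a continuous function $G\ge0$ on $[b_-,b_+]^2$, positive off the diagonal unless $K$ is exponential, with the following property. To each trajectory corresponds a function $\cE$ such that $|\cE-\log Z|\le C$ and, for $t\le t'$,
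\begin{equation}\label{diss}
\cE(t')-\cE(t)\ge\int_t^{t'}\big[\l(b)+\cD\big],\qquad
\cD(t)=\iint_{[t-w,t]^2}G\big(b(u),b(u')\big)\,du\,du' .
\end{equation}
The difference $\cE(t)-\log Z(t)$ depends only on $b(t+u)$ and $Z(t+u)/Z(t)$ for $u\le0$. If $b_n(t_n+\cdot)$ tends to a constant $\bar b$ in $L^1_{loc}$, then $\cE_n(t_n)-\log Z_n(t_n)$ tends to its value on the trajectory $(\bar b,e^{\l(\bar b)t})$.
\end{proposition}

\begin{proof}
\emph{Step 1: quantiles.} For a number $b\in[b_-,b_+]$ let $m(b)=\int xK(x)e^{-\l(b)x}dx$. For $0<p<1$, let $X(p,b)$ be the $p$-quantile of the probability density $xK(x)e^{-\l(b)x}/m(b)$. It is $C^1$ in $p$. It is strictly decreasing in $b$, because these densities have strictly monotone likelihood ratios. We have
\begin{equation}\label{quant}
\eta(p,b):=\partial_p\log X=\frac{m(b)e^{\l(b)X}}{X^2K(X)},\qquad \int_0^1\frac{b\,m(b)}{X(p,b)}\,dp=1 ,
\end{equation}
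and $X,\eta$ are jointly continuous.

Put $\underline X_p=X(p,b_+)$, $\overline X_p=X(p,b_-)$ and $M_p=1+\overline X_p+|\log\underline X_p|$. Then
\begin{equation}\label{integr}
\int_0^1M_p\,(1+1/\underline X_p)\,dp<\infty .
\end{equation}
Indeed, the term $\overline X_p/\underline X_p$ is at most $C/\underline X_p$ for $p\le1/2$ and at most $C\overline X_p$ for $p\ge1/2$. The terms involving a single quantile are integrable because $Ke^{-r_\pm x}$ is bounded and decays exponentially.

Along a trajectory, write $X_p(t)=X(p,b(t))$, $\eta_p(t)=\eta(p,b(t))$ and $r(t)=\l(b(t))$. The function
\[
\varphi(x,\eta)=\log K(x)+\log\eta
\]
is concave on $(a_-,a_+)\times(0,\infty)$. Define
\[
f_p=\log(UX_p),\qquad h_p=\varphi(X_p,\eta_p),\qquad \pi_p=b\,m(b)/X_p .
\]
By \eqref{quant}, $h_p=rX_p+\log m(b)-2\log X_p$. Consequently
\begin{equation}\label{ident}
Z\pi_p=\exp(f_p+h_p-rX_p),\qquad\int_0^1\pi_p\,dp=1 .
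\end{equation}

\emph{Step 2: clocks.} Let $\tau_p(t)=\int_0^tdu/X_p(u)$, and define $\sigma=\sigma(p,t)<t$ by $\tau_p(t)-\tau_p(\sigma)=1$. Then
\[
\langle\phi\rangle=\int_\sigma^t\phi(u)\frac{du}{X_p(u)}
\]
is an average with respect to a probability measure, and $t-\sigma=\langle X_p\rangle$.

Fix $t$. The function $(p,u)\mapsto\tau_p(t)-\tau_p(u)$ is bi-Lipschitz in $u$, locally uniformly in $p$. For $u<t$ it has a jointly continuous, negative derivative in $p$. Hence $p\mapsto\sigma$ is decreasing and locally bi-Lipschitz. In particular, $\sigma$ is a Lebesgue point of $b$ for almost every $p$. Differentiating the defining relation gives
\[
-\partial_p\sigma=X_p(\sigma)\langle\eta_p\rangle\quad\text{for a.e. }p .
\]
A change of variables in \eqref{ren} now yields
\[
Z(t)\ge\int_0^1K(\langle X_p\rangle)\,U(\sigma)X_p(\sigma)\langle\eta_p\rangle\,dp
=\int_0^1\exp\big(f_p(\sigma)+\langle h_p\rangle+d_p\big)\,dp,
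\]
where, by concavity,
\[
d_p=\varphi(\langle X_p\rangle,\langle\eta_p\rangle)-\langle\varphi(X_p,\eta_p)\rangle\ge0 .
\]
Put $F_p(t)=f_p(t)-f_p(\sigma)+h_p(t)-\langle h_p\rangle$. By \eqref{ident}, our inequality reads
\[
1\ge\int_0^1\pi_p(t)\exp\big(r(t)X_p(t)+d_p-F_p(t)\big)\,dp .
\]
By \eqref{h1} and $t-\sigma\le\overline X_p$,
\begin{equation}\label{dom}
|f_p(u)-\log Z(t)|+|h_p(u)|\le CM_p\qquad(\sigma\le u\le t).
\end{equation}
So $\pi_pF_p$ is integrable in $p$. Using $e^a\ge1+a$ and dividing by $b\,m(b)$, we obtain
\begin{equation}\label{key}
\int_0^1\frac{F_p(t)}{X_p(t)}\,dp\ \ge\ r(t)+\int_0^1\frac{d_p}{X_p(t)}\,dp .
\end{equation}

\emph{Step 3: the left side is a derivative.} Define
\[
\cE_p(t)=\int_\sigma^t\Big[f_p(u)+\big(1-\tau_p(t)+\tau_p(u)\big)h_p(u)\Big]\frac{du}{X_p(u)},\qquad \cE=\int_0^1\cE_p\,dp .
\]
In the clock $\tau=\tau_p$, the first expression is $\int_{\tau-1}^\tau[f_p(a)+(1-\tau+a)h_p(a)]\,da$, whose derivative in $\tau$ is $F_p$. Hence $\cE_p$ is locally Lipschitz and $\cE_p'=F_p/X_p$ a.e. By \eqref{integr}, \eqref{dom} and Fubini's theorem, $\cE$ is a primitive of the left side of \eqref{key}, and $|\cE-\log Z|\le C$.

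The dependence on the past is clear from the formula. The convergence statement holds for each $\cE_p$ by Lemma \ref{forget}, and then for $\cE$ by dominated convergence.

\emph{Step 4: the remainder.} Write $\xi=(X(p,b),\eta(p,b))$, and $\xi'$ for the same pair at $b'$. Put
\[
j_p(b,b')=\varphi\Big(\frac{\xi+\xi'}2\Big)-\frac{\varphi(\xi)+\varphi(\xi')}2\ge0 .
\]
Jensen's inequality for the product measure gives
\[
d_p\ge\iint_{[\sigma,t]^2}j_p\big(b(u),b(u')\big)\frac{du\,du'}{X_p(u)X_p(u')} .
\]
Since $t-\sigma\ge\underline X_p$, inequality \eqref{diss} follows, for any $w>0$, with the continuous function
\[
G(b,b')=\int_{\{p:\ \underline X_p>w\}}\min\{j_p(b,b'),1\}\ \overline X_p^{\,-3}\,dp .
\]
Let $K$ be non-exponential. It remains to choose $w$ so that, for all $b<b'$, some $p$ with $\underline X_p>w$ has $j_p(b,b')>0$. If $j_p(b,b')=0$, then $\log K$ is affine on $[X(p,b'),X(p,b)]$ and $\eta(p,b)=\eta(p,b')$. At least one of the following cases occurs.
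\begin{itemize}
\item There is $x^\circ\in(a_-,a_+)$ such that $\log K$ is affine on no neighbourhood of $x^\circ$. Take $w=\underline X_{p^\circ}$, where $\overline X_{p^\circ}=x^\circ$. Choose $p$ with $X(p,b')<x^\circ<X(p,b)$. Then $p>p^\circ$ and $j_p>0$.
\item $a_+<\infty$. Take $w=\underline X_{1/2}$. The ratio $X(p,b)/X(p,b')$ exceeds $1$ and tends to $1$ as $p\to1$. So its logarithmic derivative $\eta(p,b)-\eta(p,b')$ is nonzero for some $p>1/2$.
\item $a_->0$. Take $w=a_-$ and argue in the same way as $p\to0$.\qedhere
\end{itemize}
\end{proof}

We can now prove the main result. Write $V=V_\alpha$.

\begin{theorem}\label{main}
Assume \eqref{K}. Let $b$ be measurable and bounded above and away from zero, and let $Z$ solve \eqref{ren}, \eqref{past}, with any $c_0>0$. Then for every $t>0$
\begin{equation}\label{ineq}
V(t)\ \ge\ V(0)\exp\int_0^t\l(b(u))\,du .
\end{equation}
Equality holds if and only if $K$ is exponential or $b=c_0$ a.e. on $(0,t)$.
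\end{theorem}

\begin{proof}
Reset $b=c_0$ after $t$, which does not change $V(t)$. By \eqref{Vprime}, $V(t')=e^{\alpha(t'-t)}V(t)$ for $t'>t$. Let $t'\to\infty$. By Lemma \ref{forget}, Proposition \ref{lyap} and dominated convergence, both $\cE(t')-\log Z(t')$ and $V(t')/Z(t')$ tend to their values on the trajectory $(c_0,e^{\alpha t})$. By \eqref{past}, these are their values at time $0$. Hence \eqref{diss} on $[0,t']$ gives, in the limit,
\[
\log\frac{V(t)}{V(0)}\ge\int_0^t\l(b)+\int_0^\infty\cD .
\]
This proves \eqref{ineq}. If $K$ is not exponential, equality forces the continuous function $\cD$ to vanish on $[0,\infty)$. Then $b$ is a.e. constant on every window $[u-w,u]$ with $u\ge0$, so $b=c_0$ a.e. Conversely, equality is clear when $b=c_0$. If $K$ is exponential, $V$ is proportional to $Z$ and $Z'=\l(b)Z$.
\end{proof}

\begin{corollary}\label{periodic}
In the setting of Theorem \ref{main}, let $b$ be $P$-periodic for $t\ge0$, and put $\Lambda(b)=\liminf_{t\to\infty}t^{-1}\log Z(t)$. Then
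\[
\Lambda(b)\ \ge\ \frac1P\int_0^P\l(b)\ =\ \lim_{L\to\infty}\Lambda\big(b(\cdot/L)\big).
\]
The inequality is strict unless $K$ is exponential or $b$ is a.e. constant for $t\ge0$.
\end{corollary}

\begin{proof}
Apply \eqref{diss}. The function $\cD$ is eventually periodic, and has positive mean outside the two exceptional cases. For the limit, approximate $b$ in $L^1(0,P)$ by a periodic step function and apply \eqref{h2} to the rescaled schedules.
\end{proof}

This is therefore the best lower bound that depends only on the distribution of the values of $b$. Since $u\mapsto\l(e^u)$ is strictly convex, it improves the geometric-mean bound of \cite{CGP} for every non-constant schedule. That bound, however, needs no log-concavity.

We shall also use the fact that \emph{$\l$ is strictly concave unless $K$ is exponential}. To see this, take $b$ constant and let $t\downarrow0$ in \eqref{ineq}. We get $\l(b)\le\l(c_0)+(b/c_0-1)Z(0)/V(0)$ for all $b,c_0>0$, so $\l$ is concave. If $\l$ is affine on an interval, then $1/\hat K$ is affine by analyticity, and $K$ is exponential.

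\section{The optimal cost}\label{value}

From now on constants may depend on all the data except $T_1$ and $T_2$. A \emph{steady regime} in Period $i$ is a point $(c,s)$ of
\[
\Sigma_1=[c_-,c_0]\times\{1\},\qquad\Sigma_2=[c_-,c_0]\times[s_-,1].
\]
It has growth rate $\l(cs)$, and its intervention cost per unit time is
\[
q(c,s)=A_1Q(c)+B(\delta(1-s)).
\]
Define
\begin{equation}\label{J}
W_i(\mu)=\min_{\Sigma_i}\big[q(c,s)+\mu\l(cs)\big],\qquad
J=\max_{\mu_1\ge\mu_2\ge0}\big[T_1W_1(\mu_1)+T_2W_2(\mu_2)\big].
\end{equation}
Each $W_i$ is concave, with $W_i(0)=0$ and $W_i(\mu)<0$ for $\mu>\bar\mu:=A_1Q(c_-)/|\l(c_-)|$. So the maximum is attained at a pair with $\mu_1\le\bar\mu$. Fix such a pair and put
\[
\ell_i(c,s)=q(c,s)+\mu_i\l(cs)-W_i(\mu_i),
\]
which is nonnegative on $\Sigma_i$. Along a control, $\ell$ stands for $\ell_i(c(t),s(t))$ in Period $i$.

\begin{theorem}\label{cost}
Assume \eqref{K} and \eqref{H1}--\eqref{H3}. There is $C$ such that, for all $T_1,T_2\ge0$,
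\[
|\Phi^*-J|\le C ,
\]
and every nearly optimal control satisfies $\int_0^TU+\int_0^T\ell\le C$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Put $y(t)=\int_0^t\l(cs)$. The function $K_\alpha$ is bounded and $\int_{-\infty}^0U<\infty$. So Theorem \ref{main} gives
\begin{equation}\label{ybound}
\max_{[0,T]}y\le C+\log\Big(1+\int_0^TU\Big).
\end{equation}
Since $v=\delta(1-s)-s'$ and $B$ is convex,
\[
B(v)\ge B(\delta(1-s))+\frac1\delta\frac d{dt}B(\delta(1-s)).
\]
The last term has nonnegative integral because $s(0)=1$. Therefore
\[
\Phi\ge A_0\int_0^TU+\int_0^Tq=J+\int_0^T\ell+A_0\int_0^TU-(\mu_1-\mu_2)y(T_1)-\mu_2y(T).
\]
By \eqref{ybound},
\begin{equation}\label{low}
\Phi\ge J+\int_0^T\ell+\frac{A_0}2\int_0^TU-C .
\end{equation}
Both assertions will follow once we construct a control with $\Phi\le J+C$.

\emph{Upper bound.} Let $P_i$ be the convex hull of the compact planar set $\{(\l(cs),q(c,s)):(c,s)\in\Sigma_i\}$. The minimax theorem, with multipliers $\mu_1-\mu_2$ and $\mu_2$, gives
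\[
J=\min\big\{T_1k_1+T_2k_2:\ (\rho_i,k_i)\in P_i,\ \ T_1\rho_1\le0,\ \ T_1\rho_1+T_2\rho_2\le0\big\}.
\]
We may take $(\rho_i,k_i)$ on the lower boundary of $P_i$, so it is a mixture of at most two regimes. Divide each period into phases in these proportions, placing the regime with smaller growth rate first. The integral $\bar y$ of the resulting growth rates is convex on each period and nonpositive at $0,T_1,T$. Hence $\bar y\le0$.

Phases with growth rate near zero need a small correction. By \eqref{H2} and \eqref{H3}, we can fix $\rho_0>0$ smaller than $|\l(cs)|$ at the four corners of $\Sigma_2$. By compactness there is $\zeta_0>0$ with the following property. Every regime with $|\l(cs)|\le\rho_0$ has a coordinate that can be multiplied by any number in $[1-\zeta_0,1+\zeta_0]$ without leaving $\Sigma_2$. In Period 1 this coordinate is necessarily $c$.

Fix $n$ with $nb\l'(b)\ge2$ on $[c_-s_-,c_0]$. In a phase with $|\l(cs)|\le\rho_0$, of length $d$ and with local time $u$, multiply that coordinate by $1+\zeta(u)$, where
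\[
\zeta(u)=-\zeta(d-u)=-\frac{\zeta_0}{1+\zeta_0u/n}\qquad(0\le u<d/2).
\]
Then $\int\zeta^2+\operatorname{Var}\zeta\le C$ and
\[
\int_0^u\zeta=-n\log\Big(1+\frac{\zeta_0}n\min(u,d-u)\Big).
\]

Call the resulting path $(c,\tilde s)$, and apply the controls $c$ and $v=\delta(1-\tilde s)$. Since $\int_0^d\zeta=0$, Taylor's formula shows that their intervention cost is $J+O(1)$. The actual susceptible fraction solves $s'=\delta(\tilde s-s)$, so $\int|s-\tilde s|\le C(1+\operatorname{Var}\tilde s)\le C$. Now use \eqref{h2} with $\bar b=c\tilde s$, and Taylor's formula again. In a corrected phase we get $Z\le C(1+\min(u,d-u))^{-2}$. In any other phase $Z\le Ce^{\bar y}$, where $\bar y\le0$ is affine and $|\bar y'|>\rho_0$. Thus $\int_0^TU\le C$ and $\Phi\le J+C$.
\end{proof}

The proof gives an explicit policy that is optimal up to a bounded amount, with at most two nearly steady phases in each period. The infectivity profile enters $J$ only through the function $\l$.

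\section{The shape of optimal social distancing}\label{shape}

We now take $T_1=T$, so that $s=1$ and $b=c$. Fix a maximizer $\mu$ of $W_1$ and put
\[
W=W_1(\mu),\qquad \ell(c)=A_1Q(c)+\mu\l(c)-W,\qquad\cM=\{c\in[c_-,c_0]:\ell(c)=0\}.
\]
The one-sided derivatives of $W_1$ are the extreme values of $\l$ over the minimizers in \eqref{J}. Thus $W_1'(0^+)=\alpha>0$, so that $\mu>0$ and $\min_\cM\l\le0\le\max_\cM\l$.

Geometrically, plot the cost $A_1Q(c)$ against the growth rate $\l(c)$. Then $W$ is the value of the convex envelope at zero growth, and $\cM$ is the contact set of a supporting line there. We consider the two nondegenerate cases:
\begin{itemize}
\item[(a)] $\cM=\{c_\sharp\}$, where $c_\sharp=1/\hat K(0)$ is the threshold contact rate;
\item[(b)] $\cM=\{c_L,c_H\}$, with $r_L:=\l(c_L)<0<r_H:=\l(c_H)$.
\end{itemize}
In case (b), put $\theta=r_H/(r_H-r_L)$, and let $c^{[t^*]}$ be the control equal to $c_L$ before $t^*$ and to $c_H$ afterwards.

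\begin{theorem}\label{structure}
Assume \eqref{K}, \eqref{H1}, \eqref{H2} and $T_1=T$, and let $K$ be non-exponential. There are constants $C$ and $C_\e$ $(\e>0)$, independent of $T$, such that every nearly optimal control $c$ has the following properties.
\begin{itemize}
\item[(i)] In case {\rm(a)}, $\operatorname{meas}\{t:|c(t)-c_\sharp|>\e\}\le C_\e$ for all $\e>0$.
\item[(ii)] In case {\rm(b)}, there is $t^*=\theta T+o(T)$ such that, for all $\e>0$,
\[
\operatorname{meas}\{t:|c(t)-c^{[t^*]}(t)|>\e\}\le C_\e .
\]
\item[(iii)] If $Q(c)=c_0-c$, then case {\rm(b)} holds with $c_L=c_-$ and $c_H=c_0$, and
\[
\int_0^T|c-c^{[\theta T]}|\,dt\le C .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from $\int\ell\le C$. We prove (ii), and may assume that $T$ is large.

\emph{Step 1: bounds.} We have the identity
\[
\Phi=TW+\int_0^T\ell-\mu y(T)+A_0\int_0^TU .
\]
Theorem \ref{cost} gives $|y(T)|\le C$ and, with \eqref{h1}, $Z\le C$ on $[0,T]$. Applying \eqref{diss} on $[0,t]$ and on $[t,T]$, we obtain
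\begin{equation}\label{bounds}
\int_0^T(\ell+\mu\cD)\le C,\qquad |\log Z-y|\le C,\qquad y\le C\quad\text{on }[0,T].
\end{equation}

\emph{Step 2: boundedly many phases.} We count transitions by their cost, as in the theory of phase transitions \cite{modica}. Let $c_M=(c_L+c_H)/2$, let $\chi$ be the indicator of $\{c>c_M\}$, and put $\vartheta(t)=w^{-1}\int_{t-w}^t\chi$. The function $\ell(c)+\ell(c')+G(c,c')$ has a positive minimum on the compact set $\{c\le c_M\le c'\}$. Hence $\vartheta(1-\vartheta)\le C(\cD(t)+\int_{t-w}^t\ell)$ for $t\in[w,T]$, and
\begin{equation}\label{energy}
\int_{t+w}^{t'}\vartheta(1-\vartheta)\le C\int_t^{t'}(\ell+\mu\cD)\qquad(0\le t,\ \ t+w\le t'\le T).
\end{equation}
Since $|\vartheta'|\le1/w$, each crossing of $[1/3,2/3]$ by $\vartheta$ contributes at least $2w/27$ to the left side.

Let $\bar\chi$ be a nearest integer to $\vartheta(w)$ on $[0,w]$. Afterwards let it switch to $1$ when $\vartheta$ reaches $2/3$, and to $0$ when $\vartheta$ reaches $1/3$. Then $\bar\chi$ has at most $C$ jumps, and $|\vartheta-\bar\chi|\le3\vartheta(1-\vartheta)$ on $[w,T]$. On each interval in $[w,T]$ where $\bar\chi$ is constant, $\int|\chi-\bar\chi|\le w+\int|\vartheta-\bar\chi|$. Therefore $\int_0^T|\chi-\bar\chi|\le C$. Since also $\int\ell\le C$, the step function $\bar c=c_L+(c_H-c_L)\bar\chi$ satisfies
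\begin{equation}\label{close}
\operatorname{meas}\{|c-\bar c|>\e\}\le C_\e\quad\text{for all }\e>0 .
\end{equation}
In particular, uniformly as $t'-t\to\infty$,
\begin{equation}\label{drift}
\int_t^{t'}|c-\bar c|=o(t'-t),\qquad y(t')-y(t)=\int_t^{t'}\l(\bar c)+o(t'-t).
\end{equation}

\emph{Step 3: locating a superfluous cycle.} We claim that $\bar c$ agrees with some $c^{[t^*]}$ outside a set of bounded measure. Otherwise there is a sequence of nearly optimal controls, with $T\to\infty$, along which the least measure of disagreement tends to infinity. We suppress its index.

Pass to a subsequence on which the number of phases of $\bar c$ and their values are fixed, and each length is bounded or tends to infinity. Absorb the bounded phases into their neighbours, which preserves \eqref{close}. The remaining maximal phases $I_1,\dots,I_k$ alternate, and their lengths tend to infinity. By \eqref{drift} and $y\le C$, the first has value $c_L$. Since also $y(T)\ge-C$, the last has value $c_H$. Our assumption excludes $k=2$, so $k\ge4$.

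The bound $y\le C$ at the end of $I_2$ gives $|I_1|\ge\kappa|I_2|$. Let $H=\min(|I_2|,|I_3|)$. Choose
\begin{itemize}
\item $t_1\in I_1$, at distance between $\kappa|I_2|/3$ and $2\kappa|I_2|/3$ from $I_2$;
\item $t_2\in I_3$, at distance between $H/3$ and $2H/3$ from $I_2$;
\item $t_3$ in the middle third of $I_k$.
\end{itemize}
We can arrange that $c(t_1+\cdot)$ and $c(t_2+\cdot)$ tend to $c_L$, and $c(t_3+\cdot)$ to $c_H$, in $L^1_{loc}$. Indeed, cut each range into intervals whose length tends to infinity slowly enough. By \eqref{drift}, $\int|c-\bar c|\to0$ on one of them, and we take its midpoint.

By \eqref{bounds} and \eqref{drift}, $Z(t_1)\to0$ and $Z(t_3)\to0$. Put $\Delta=\log(Z(t_2)/Z(t_1))$. The fraction of $[t_1,t_2]$ occupied by $I_2$ stays away from $0$ and $1$. So $\Delta/(t_2-t_1)$ eventually stays in a compact subset of $(r_L,r_H)$, and there are $d_L,d_H\to\infty$ with
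\[
d_L+d_H=t_2-t_1,\qquad r_Ld_L+r_Hd_H=\Delta .
\]

The function $\vartheta$ crosses $[1/3,2/3]$ between $t_1+w$ and $t_2$. By \eqref{energy}, $\int_{t_1}^{t_2}(\ell+\mu\cD)\ge\kappa_0$ for a fixed $\kappa_0>0$. By Proposition \ref{lyap}, $\cE-\log Z$ has the same limit at $t_1$ and $t_2$, so $\Delta\ge\int_{t_1}^{t_2}(\l(c)+\cD)+o(1)$. Therefore
\begin{equation}\label{excess}
A_1\int_{t_1}^{t_2}Q(c)\ \ge\ W(t_2-t_1)-\mu\Delta+\kappa_0+o(1).
\end{equation}

\emph{Step 4: removing the cycle.} Define $\tilde c$ on $[0,T]$ by concatenating five pieces:
\[
c|_{[0,t_1]},\qquad c_L\text{ for a time }d_L,\qquad c|_{[t_2,t_3]},\qquad c_H\text{ for a time }d_H,\qquad c|_{[t_3,T]} .
\]
The two constant pieces have intervention cost exactly $W(t_2-t_1)-\mu\Delta$. At each of the four junctions, the translates of $\tilde c$ tend to a constant in $L^1_{loc}$. Applying Lemma \ref{forget} at these junctions in turn gives, uniformly in $u$,
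\begin{align*}
\tilde Z(t_1+u)&\sim Z(t_1)e^{r_Lu}&&(0\le u\le d_L),\\
\tilde Z(t_1+d_L+u)&\sim e^{-r_Hd_H}Z(t_2+u)&&(0\le u\le t_3-t_2),\\
\tilde Z(t_3-u)&\sim Z(t_3)e^{-r_Hu}&&(0\le u\le d_H),\\
\tilde Z(t_3+u)&\sim Z(t_3+u)&&(0\le u\le T-t_3).
\end{align*}
Since $\int U\le C$ and $Z(t_1),Z(t_3)\to0$, it follows that $\int\tilde U\le\int U+o(1)$. With \eqref{excess} we get $\Phi(\tilde c,0)\le\Phi(c,0)-\kappa_0+o(1)$, which contradicts near optimality. This proves the claim. Finally, $|y(T)|\le C$ and \eqref{drift} give $t^*=\theta T+o(T)$.

For (iii), $\ell$ is strictly concave, so $\cM\subset\{c_-,c_0\}$. Both points belong to $\cM$, because $\min_\cM\l\le0\le\max_\cM\l$. Concavity also gives $\ell(c)\ge\kappa\operatorname{dist}(c,\cM)$. With (ii) this yields $\int|c-c^{[t^*]}|\le C$. Then $|y(T)|\le C$ gives $|t^*-\theta T|\le C$.
\end{proof}

\section{A worked example}

Take the gamma profile $K(x)=\bar\beta x^{k-1}e^{-\gamma x}$ with $k>1$, and no vaccination. Let $\cR=c/c_\sharp$ be the reproduction number, which ranges over $[\cR_-,\cR_0]$. Then
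\[
\l=\gamma(\cR^{1/k}-1).
\]

\emph{Linear cost.} Up to a bounded $L^1$ error, the optimal policy is one initial lockdown occupying the fraction
\[
\theta=\frac{\cR_0^{1/k}-1}{\cR_0^{1/k}-\cR_-^{1/k}}
\]
of the horizon. By Corollary \ref{periodic}, every periodic alternation of $c_-$ and $c_0$ that keeps incidence bounded needs a strictly larger fraction, whatever its period and pattern. For $k=2$, $\cR_0=4$ and $\cR_-=1/4$, we get $\theta=2/3$. The mean of $\cR$ is then $3/2$, so this policy allows $50\%$ more contacts than holding $\cR=1$.

\emph{Quadratic cost.} Let $Q=Q_0(c_0-c)^2$, which belongs to the first family of costs in \cite{DIMM}, and let $k=2$. The variable $z=\sqrt{\cR}$ is affine in the growth rate, and the cost is proportional to $(\cR_0-z^2)^2$. Put $z_-=\sqrt{\cR_-}$. Subtracting the tangent at $z=1$ leaves $(z-1)^2(z^2+2z+3-2\cR_0)$. Hence case (a) holds if
\[
2\cR_0<3+2z_-+z_-^2 .
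\]
Under the opposite strict inequality, let $z_H\in(1,\sqrt{\cR_0})$ solve $3z_H^2+2z_-z_H+z_-^2=2\cR_0$. Up to an affine function, the quartic equals
\[
(z-z_-)(z-z_H)^2(z+z_-+2z_H).
\]
So case (b) holds, with a full lockdown followed by a \emph{partial} reopening at $\cR=z_H^2$. For $\cR_-=0.64$ the change of regime occurs at $\cR_0=2.62$.

\emph{Inverse power cost.} The second family in \cite{DIMM} is $Q=Q_0(c^{-\rho}-c_0^{-\rho})$ with $\rho>0$. In terms of the growth rate $r$ it equals $Q_0\hat K(r)^\rho$ up to a constant, which is strictly convex. Case (a) then holds for every profile satisfying \eqref{K}.

\section{Some remarks}

\subsection{Unimodality is not enough}\label{counter}

Let $E_a$ be the exponential density with mean $a$, and put
\[
K=E_1*g,\qquad g=0.9\,E_1+0.1\,E_{11}.
\]
This describes a latent period followed by a short or a long infectious period. The profile is unimodal, since $(e^xK')'=e^xg'<0$. It has mean $3$ and variance $23$, so $(1/\hat K)''(0)=9-23<0$. Hence $\l$ is convex on a small interval $[c_-,c_0]$ around $1$.

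As $\omega\to\infty$, $\omega^2\hat K(i\omega)$ has a negative limit. Fix $\omega$ with $\operatorname{Re}\hat K(i\omega)<0$. Put $U_\e=1+\e\cos\omega t$, $Z_\e=K*U_\e$ and $b_\e=U_\e/Z_\e$. The mean of $b_\e$ is
\[
1+\tfrac12\e^2\big(|\hat K(i\omega)|^2-\operatorname{Re}\hat K(i\omega)\big)+O(\e^3).
\]
So we can choose $\e$ small, and then $\rho<1$, such that $c=\rho b_\e$ takes values in $[c_-,c_0]$ and has mean $\bar c>1$. By convexity, $\l(c)$ has positive mean. On the other hand, for small $\kappa$ a large multiple of $e^{-\kappa t}Z_\e$ is a supersolution of \eqref{ren}, \eqref{past} with this control. The epidemic therefore decays exponentially, and the conclusion of Theorem \ref{main} fails.

With $Q=c_0-c$ and $T_1=T$, we have $J=A_1(c_0-1)T$, while $\Phi(c,0)=A_1(c_0-\bar c)T+O(1)$. So the conclusion of Theorem \ref{cost} fails too, by an amount of order $T$.

\subsection{The low attack rate hypothesis}

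Theorem \ref{main} does not depend on how $b$ is generated, so it also applies to the nonlinear SIRS model of \cite{DIMM}. In a population of size $N$ that model has
\[
b=cS/N,\qquad S'=-U-Nv+\delta(N-S-I),\qquad I=\Gamma*U .
\]
Take $S(0)=N-I(0)$, and admit those controls that keep $S$ positive. Keep the cost weights and the initial infected density fixed as $N$ varies.

\begin{proposition}
Assume \eqref{K}, \eqref{H1}--\eqref{H3} and $\Gamma\in L^1$. There is $N_0$ such that Theorem \ref{cost} holds for the nonlinear model whenever $N\ge N_0(1+T)$, with the same $J$ and with $C$ independent of $N$. Here $\ell$ is evaluated along the solution $s$ of the LAR equation.
\end{proposition}

\begin{proof}
The difference $e=s-S/N$ solves $e'+\delta e=(U+\delta I)/N$, with $e(0)=I(0)/N$. As long as $S>0$, it follows that
\[
e\ge0,\qquad \max e+\int e\le\frac CN\Big(1+\int U\Big).
\]
In particular, the nonlinear incidence is at most the LAR incidence. For large $N$, the control constructed in Theorem \ref{cost} is therefore admissible and costs at most $J+C$.

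A nearly optimal control then has $\int U\le C(1+T)$. Thus $e\le s_-/2$ if $N_0$ is large, and $\l(cs)\le\l(b)+Ce$. By Theorem \ref{main}, \eqref{ybound} holds with the additional term $C(1+\int U)/N$. For large $N_0$ this term is absorbed in the derivation of \eqref{low}.
\end{proof}

In this regime a low attack rate is a consequence of optimality.

\subsection{Vaccination capacity equal to the waning rate}\label{endpoint}

If $v_+=\delta$, the susceptible fraction can approach zero, and we obtain only a weaker statement. Define $W_2$ as an infimum over $s\in(0,1]$. Under \eqref{K}, \eqref{H1} and \eqref{H2}, the bound $\Phi^*\ge J-C$ still holds, because \eqref{ineq} contains no constant depending on $b_-$. As $v_+\uparrow\delta$, the continuous functions $W_2$ decrease to this infimum, so the maxima in \eqref{J} over the compact set $\{\bar\mu\ge\mu_1\ge\mu_2\ge0\}$ converge. The upper bounds of Theorem \ref{cost} then give $\Phi^*=J+o(T)$ as $T\to\infty$ with $T_1/T$ fixed.

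\section{Concluding remarks}

For log-concave infectivity profiles, the instantaneous Euler--Lotka rates give a sharp lower bound on growth under arbitrary contact schedules. Under \eqref{H1}--\eqref{H3}, this determines the optimal cost of distancing and vaccination up to a bounded error. In the nondegenerate cases without vaccination, and for non-exponential profiles, the convex envelope of cost against growth rate decides between steady distancing and one strict phase followed by one relaxed phase.

These results do not describe optimal controls on the exceptional set of bounded measure, so they are informative mainly for horizons spanning many generations. Moreover, the two-phase optimum drives incidence to very low levels, where importation and random extinction would matter. These effects, and the optimal cycles for profiles such as that of Section \ref{counter}, are not treated here.

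\end{document}
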